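# Oblique Explanations of Clusterings Have a Polynomial Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explainable clustering assigns points to $k$ clusters through a decision tree with $k$ leaves. When each node tests a single feature, the cost may exceed the optimum by a factor of order $k$ for $k$-means and $\log k$ for $k$-medians. Gamlath, Jia, Polak and Svensson raised the question of what happens when a node may test a linear combination of several features. We show that no number of features per node eliminates the loss. With arbitrary hyperplanes, the price of explainability for $k$-means is $\tilde\Omega(k^{3/8})$, already in four dimensions. In three dimensions it is $\tilde\Theta(k^{1/3})$, the same as for single-feature tests. The price is polynomial for every $\ell_p^p$ objective with $p>1$, and at least $(\log k)^{1/2-o(1)}$ for $k$-medians. To our knowledge, these are the first superconstant lower bounds for unrestricted oblique trees.

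**Keywords:** Explainable Clustering; Oblique Decision Trees; Price of Explainability; Convex Geometry

## 1. Introduction

Clustering is routinely used to sort customers, patients or applicants into groups that are then treated differently. The nearest-center rule is hard to justify to the people concerned, since it involves every feature of every center. Dasgupta et al. (2020) therefore proposed describing a clustering by a decision tree with one leaf per cluster. For a dataset $X\subset\mathbb R^d$, this leads to the problem

$$
\begin{aligned}
\text{minimize}\quad & \sum_{\text{leaves } L \text{ of } T}\ \min_{c\in\mathbb R^d}\sum_{z\in X\cap L}\|z-c\|_p^p\\
\text{subject to}\quad & T \text{ is a decision tree with at most } k \text{ leaves}
\end{aligned}
\tag{P1}
$$

where $p=1$ gives $k$-medians and $p=2$ gives $k$-means. The *price of explainability* is the worst-case ratio between the optimum of (P1) and the cost of the best unconstrained clustering.

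For trees that test one feature per node, the price is $\tilde\Theta(k)$ for $k$-means and $\Theta(\log k)$ for $k$-medians. Among their open problems, Gamlath et al. (2021) suggested allowing each node to be "a hyperplane in a chosen number of dimensions". The basic issue is then: *does the price become small once each test may use enough features?* The classical hard instance suggests that it does.

**Example 1.** Dasgupta et al. place $k$ centers in $\{-1,+1\}^d$ at large Hamming distance from each other, and surround each center by its $d$ Hamming neighbors. Single-feature trees lose a factor $\Omega(\log k)$ on these data. Yet the linear test $\mu\cdot z\ge d-2$ selects exactly the cluster of the center $\mu$. A chain of $k-1$ such tests has no loss at all.

We answer the question negatively. In a similar vein, Koriche, Lagniez and Tran (2026) show that sparse linear explanations of a prediction, though more expressive than feature subsets, inherit the hardness of the subset problem. Their explanations are *anchored* at the instance being explained. From a good linear explanation they *extract* a good axis-parallel subcube, and they *shield* the model so that whatever else a sparse test might exploit looks uniformly random.

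Their shield is made of parities and works only against a sparsity budget, whereas our tests may read every feature. We use a different limitation: every cell of an oblique tree is convex, however many tests define it. A dense enough random set of centers looks uniform to convex cells, so these cells cannot keep their boundaries away from the centers.

Our contributions are the following. All lower bounds hold for every sparsity budget and regardless of running time.

- For $k$-means, the price of oblique trees is $\tilde\Omega(k^{3/8})$ in every dimension $d\ge4$, and $\tilde\Theta(k^{1/3})$ in dimension three.
- For every $p>1$, the price is $k^{\Omega(1)}$ in a dimension depending only on $p$.
- For $k$-medians, the price is $\Omega\big(\sqrt{\log k}/(\log\log k)^{3/2}\big)$.

The exact rates in unbounded dimension remain open.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 treats $k$-means together with all $p>1$, Section 5 treats $k$-medians, and Section 6 concludes.

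## 2. Related Work

Earlier work divides according to the tests allowed in the tree.

### 2.1 Axis-Parallel Tests

Nearly tight bounds were obtained independently by Gamlath et al. (2021), Makarychev and Shan (2021), and Esfandiari et al. (2022). Gupta et al. (2023) then showed that the price is $(1+o(1))\ln k$ for $k$-medians and $O(k\ln\ln k)$ for $k$-means, the latter to be compared with the lower bound $\Omega(k)$. Charikar and Hu (2022) proved that the $k$-means price in dimension $d\ge2$ is at most $k^{1-2/d}\,\mathrm{poly}(d\log k)$, and gave a nearly matching lower bound. The upper bounds carry over to oblique trees, but the lower-bound proofs rely on the cuts being axis-parallel.

With $(1+\gamma)k$ leaves, the $k$-means price falls to $O(\gamma^{-1}\log^2k\log\log k)$ (Makarychev and Shan, 2022). Our results thus show that, in the worst case, one percent more leaves is worth more than arbitrary linear tests.

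We reuse two devices from this literature: small perturbations of the centers as data points (Dasgupta et al., 2020), and many copies of each center to force one center per leaf (Gupta et al., 2023).

### 2.2 Linear Tests

Gabidolla and Carreira-Perpiñán (2022) fit sparse oblique trees to clusterings. As Argov and Wagner (2025) point out when discussing that work, oblique trees can represent any $k$-means clustering exactly. Our bounds show that this fails, even approximately, once each cluster must be a single leaf.

Our geometric tools have classical origins. Separating convex objects by successive straight cuts was studied in the plane by Pach and Tardos (2000). The caps of Section 4 are familiar from the theory of random polytopes (Bárány and Larman, 1988). Section 5 controls convex sets through their metric entropy, an idea of Dudley (1974) and Bronshtein (1976), with the dependence on the dimension supplied by Naszódi, Nazarov and Ryabogin (2020).

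## 3. Problem Formulation

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for volume and $\operatorname{area}$ for surface area. A *slab of width $w$* is the closed region between two parallel hyperplanes at distance $w$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants, which may depend on $p$ and $d$ in Section 4 and are absolute in Section 5. A tilde hides powers of $\log k$.

We use three standard facts (Schneider, 2014): the isoperimetric inequality, the monotonicity of surface area under inclusion of convex bodies, and the Brunn–Minkowski inequality.

### 3.2 The Price of Oblique Trees

**Definition 1 (Oblique Tree).** An *oblique tree* is a binary tree whose internal nodes carry tests $u\cdot z\le\tau$, with arbitrary $u\in\mathbb R^d$ and $\tau\in\mathbb R$. The *cell* of a node is the convex set of points that reach it.

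**Definition 2 (Price).** For a finite multiset $X\subset\mathbb R^d$ with more than $k$ distinct points, consider the optimum of (P1) over oblique trees, divided by the least cost of any partition of $X$ into $k$ clusters. The price $\mathsf P_p(k,d)$ is the supremum of this ratio over $X$.

Requiring $\|u\|_0\le s$ in every test can only increase the price, so we impose no such constraint.

**Lemma 1 (Padding).** *$\mathsf P_p(k,d)$ is nondecreasing in $k$ and in $d$.*

*Proof.* Appending a zero coordinate changes neither optimum. To pass from $k$ to $k+1$, add a point $z$ so remote that any cluster containing both $z$ and a point of $X$ costs more than the best $k$-leaf tree for $X$. The unconstrained optimum does not increase. A tree with $k+1$ leaves either forms such a cluster or uses at most $k$ leaves for $X$. In the latter case, pruning gives a tree with at most $k$ leaves that partitions $X$ in the same way. Hence the optimum of (P1) does not decrease. ∎

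### 3.3 Anchored Trees

Our instances consist of a set $U$ of *centers* and a finite family $Y$ of *probes*, not all located at centers. Each probe $y$ has a weight $\omega(y)>0$ and a home center $\mu(y)\in U$.

**Definition 3 (Anchored Tree).** An oblique tree $T$ is *anchored* on $U$ if each leaf contains exactly one center. We then write $T(z)$ for the center in the leaf of $z$.

**Lemma 2 (Anchoring).** *If $|U|\le k$, then*
$$
\mathsf P_p(k,d)\ \ge\ \min_{T\text{ anchored on }U}\ \frac{\sum_{y\in Y}\omega(y)\,\|y-T(y)\|_p^p}{\sum_{y\in Y}\omega(y)\,\|y-\mu(y)\|_p^p}.
$$

*Proof.* By Lemma 1, assume $|U|=k$. There are finitely many maps $y\mapsto T(y)$, so the right side is continuous in the weights. We may therefore take the weights rational and, after scaling, integral. Let $X$ contain $\omega(y)$ copies of each probe and $W$ copies of each center. Its unconstrained optimum is at most the denominator.

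Fix $\xi>0$ smaller than half the least $\ell_p$ distance between centers, and consider any tree with at most $k$ leaves. If some center is at distance at least $\xi$ from the representative $c$ of its leaf, the cost is at least $W\xi^p$. Otherwise no two centers share a leaf. The tree is then anchored, and its cost is at least $\sum_y\omega(y)(\|y-T(y)\|_p-\xi)_+^p$. Let $W\to\infty$ and then $\xi\to0$. ∎

## 4. Dealing with $k$-Means

Fix $p>1$ and $d\ge3$, let $Q=[-1,1]^d$, and let $n$ be large. We scatter about $n$ centers in $Q$ and follow the cell of the origin as the tree shrinks it.

The argument has three steps. First, random centers occupy every convex region of non-negligible volume (Lemma 3). Second, a constant fraction of the volume must be removed by cuts whose cross-section is wide compared with their depth (Lemmas 4 and 5). Third, each such cut passes very close to a center and sends points near that center to a much more distant one (Lemma 6).

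### 4.1 Shielded Centers

Among about $n$ random points of $Q$, those lying in a slab of width $w$ have a typical spacing of
$$
\rho(w)=\max\big\{n^{-1/d},\ (nw)^{-1/(d-1)}\big\}.
$$
We need this spacing to be attained inside every convex region, including regions chosen after seeing the points. Throughout this section, $\eta=n^{-2}$.

**Lemma 3 (Shielding).** *There is a constant $A$ such that, with $\varepsilon=A\ln n/n$, some set $U\subset Q$ of at most $2^{d+1}n$ points has the following property. For every convex body $E\subseteq Q$ with $\operatorname{vol}(E)\ge\varepsilon$ and every slab $F\supseteq E$ of width $w$, there is a point $\mu\in U$ in the interior of $E$ whose distance to every other point of $U\cap F$ is $\gtrsim\rho(w)$.*

*Proof.* *Step 1: discretization.* A simplex $S\subseteq E$ of maximum volume has $\operatorname{vol}(S)\ge d^{-d}\operatorname{vol}(E)$, because $E$ lies in a translate of $-dS$. The inradius of $S$ is $d\operatorname{vol}(S)/\operatorname{area}(S)\gtrsim\varepsilon$, which is much larger than $\eta$.

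Shrink $S$ by a factor $2$ about its incenter and round the vertices to $\eta\mathbb Z^d$. The resulting simplex $E'$ lies in the interior of $S$ and contains the copy of $S$ shrunk by a factor $4$. Thus $\operatorname{vol}(E')\ge(4d)^{-d}\varepsilon$.

We may assume that both offsets of $F$ lie in $[-\sqrt d,\sqrt d]$, since $\rho$ is nonincreasing. Round the unit normal of $F$ to $\eta\mathbb Z^d$, and move the offsets outward by $O(\eta)$ to multiples of $\eta$. This gives a slab $F'\supseteq F\cap Q$. As $w\gtrsim\operatorname{vol}(E)\ge\varepsilon$, its width satisfies $w'\lesssim w$, and so $\rho(w')\gtrsim\rho(w)$. Only $n^{O(1)}$ pairs $(E',F')$ arise, with an exponent independent of $A$.

*Step 2: one pair.* Let $U$ be a Poisson process of intensity $n$ on $Q$. Fix $(E',F')$ and write $r=\rho(w')$. Tile space with cubes $q$ of side $r$, and let $q^+$ be the concentric cube of side $3r$. By the definition of $\rho$,
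$$
\operatorname{vol}(F'\cap q^+)\lesssim\min\{r^d,\ w'r^{d-1}\}\le1/n.
$$
Call $q$ *successful* if $F'\cap q^+$ contains exactly one point of $U$ and that point lies in $E'\cap q$. This event has probability
$$
n\operatorname{vol}(E'\cap q)\,e^{-n\operatorname{vol}(Q\cap F'\cap q^+)}\ \gtrsim\ n\operatorname{vol}(E'\cap q).
$$
A successful cube provides a point of $U\cap E'$ at distance at least $r$ from all other points of $U\cap F'$.

Group the cubes by their indices modulo $3$. One of the $3^d$ groups carries at least a $3^{-d}$ fraction of $\operatorname{vol}(E')$. Within that group the cubes $q^+$ do not overlap, so the successes are independent. The probability that none occurs is therefore at most $e^{-cn\varepsilon}=n^{-cA}$, for some $c>0$ depending only on $d$.

*Step 3: all pairs.* For $A$ large, a union bound handles all pairs with probability $1-o(1)$. By Markov's inequality, $|U|\le2^{d+1}n$ with probability at least $1/2$. ∎

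### 4.2 Flat Cuts

**Definition 4 (Cut).** A *cut* consists of a polytope $K\subseteq Q$ containing the ball of radius $1/2$ about the origin, a unit vector $u$, and an offset $\tau\ge0$, such that the *height* $h=\max_{z\in K}u\cdot z-\tau$ is positive. Its *cap* is $K\cap\{u\cdot z\ge\tau\}$ and its *base* is $G=K\cap\{u\cdot z=\tau\}$. We write $a$ for the $(d-1)$-dimensional volume of $G$, and $b=a^{1/(d-1)}$.

The next lemma bounds the volume and the surface area that a cut removes. It also shows that a fixed fraction of the base can be crossed steeply without leaving $K$.

**Lemma 4 (Geometry of a Cut).** *Every cut has the following properties.*

1. *Its cap has volume $\lesssim ah$.*
2. *$\operatorname{area}(K)-\operatorname{area}(K\cap\{u\cdot z\le\tau\})\gtrsim b^{d-3}h^2$.*
3. *There are a convex set $G'\subseteq G$ of measure $2^{1-d}a$ and a vector $e$ with $u\cdot e=1$ and $\|e\|\lesssim1$ such that, for every $z\in G'$, the point $z+\ell e$ lies in $K$ when $-1/8\le\ell\le0$, and is the center of a ball of radius $\gtrsim h$ contained in $K$ when $0\le\ell\le h/4$.*

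*Proof.* Let $o=-u/4$, so that $K$ contains the ball of radius $1/4$ about $o$. Let $v\in K$ maximize $u\cdot z$, and set
$$
\Delta=u\cdot(v-o)=h+\tau+\tfrac14,\qquad e=(v-o)/\Delta,\qquad v'=v-he\in G.
$$
Then $\Delta\asymp1$, $u\cdot e=1$ and $\|e\|\lesssim1$. Contracting the ball about $o$ towards $v$ shows that, for $0\le\ell\le h$,
$$
K\text{ contains the ball of radius }\frac{h-\ell}{4\Delta}\text{ about }v'+\ell e.\tag{1}
$$
The case $\ell=0$ gives $h\lesssim b$.

*Clause 1.* The segment from $o$ to any point of the cap crosses $G$. Each section of the cap parallel to $G$ thus lies in a copy of $G$ dilated from $o$ by a factor at most $4\Delta$. Integrate over the height.

*Clause 2.* The loss of surface area equals the area of the cap minus $2a$. The cap contains the pyramid with base $G$ and apex $v$, so the loss is at least $\Lambda-a$, where $\Lambda$ is the lateral area of this pyramid.

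Let $\sigma_j$ be the measure of the $j$-th facet of $G$, and let $x_j$ be the signed distance from the foot of $v$ to the affine hull of that facet. Then $\sum_j\sigma_jx_j=(d-1)a$, and the isoperimetric inequality gives $\sum_j\sigma_j\gtrsim b^{d-2}$. By the triangle inequality in $\mathbb R^2$,
$$
\Lambda=\sum_j\frac{\sigma_j\sqrt{x_j^2+h^2}}{d-1}\ \ge\ \sqrt{a^2+\Big(\frac{h\sum_j\sigma_j}{d-1}\Big)^2}\ \ge\ a\sqrt{1+c\,h^2/b^2}
$$
for a constant $c>0$. Since $h\lesssim b$, we get $\Lambda-a\gtrsim ah^2/b^2=b^{d-3}h^2$.

*Clause 3.* Take $G'=(G+v')/2$. For $z=(z_0+v')/2$ with $z_0\in G$, the point $z+\ell e$ is the midpoint of $z_0$ and $v'+2\ell e$. If $-1/8\le\ell\le0$, the latter point lies on the segment $[o,v]\subseteq K$. If $0\le\ell\le h/4$, then (1) and convexity give a ball of radius $h/(16\Delta)$ about $z+\ell e$ inside $K$. ∎

Now let $T$ be anchored on the set $U$ of Lemma 3, and follow the path of the origin. Write the $i$-th hyperplane on this path as $u_i\cdot z=\tau_i$ with $\|u_i\|=1$. Orient it so that the child containing the origin lies in $\{u_i\cdot z\le\tau_i\}$, which makes $\tau_i\ge0$. Call the other child *discarded*. The cells of the discarded children are pairwise disjoint.

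Let $N$ be the first index with $\tau_N<1/2$. It exists, since otherwise the leaf of the origin would contain the open ball of radius $1/2$, which holds at least two centers by Lemma 3. Set $K_0=Q$ and $K_i=K_{i-1}\cap\{u_i\cdot z\le\tau_i\}$. For each $i\le N$, either $K_i=K_{i-1}$, in which case we ignore $i$, or $(K_{i-1},u_i,\tau_i)$ is a cut with parameters $a_i,b_i,h_i$. We call $t_i=na_ih_i$ its *size*.

Cutting off a sharp corner uses up much surface area for little volume. Since the total surface area is bounded, such cuts cannot do most of the work.

**Lemma 5 (Flat Cuts).** *There is a set $I\subseteq\{1,\dots,N\}$ such that $\sum_{i\in I}t_i\gtrsim n$, and every $i\in I$ satisfies $t_i\gtrsim1$ and $h_i\lesssim b_i^2$.*

*Proof.* The polytope $K_N$ misses the part of the unit ball where $u_N\cdot z>1/2$, which has constant volume. Clause 1 of Lemma 4 therefore gives $\sum_ia_ih_i\ge c$ for a constant $c>0$. Clause 2 telescopes to $\sum_ib_i^{d-3}h_i^2\le C$ for a constant $C$.

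A cut with $h_i>(4C/c)\,b_i^2$ satisfies $a_ih_i\le(c/4C)\,b_i^{d-3}h_i^2$. These cuts contribute at most $c/4$ to $\sum_ia_ih_i$. Since $N\le|U|\le2^{d+1}n$, the cuts with $t_i<c/2^{d+3}$ also contribute at most $c/4$. Let $I$ index the remaining cuts. ∎

### 4.3 From Flat Cuts to Clustering Cost

A wide base forces a center to lie close to the cut, while a small height keeps the centers of the cap far from that center. For $i\in I$, define the *gap*
$$
g_i=\frac{2^{d-1}\varepsilon}{a_i}\ \asymp\ \frac{h_i\ln n}{t_i}.\tag{2}
$$

**Lemma 6 (Witness Extraction).** *For every $i\in I$, there are a center $\mu$ and an open ball $D$ of radius $\gtrsim g_i/\ln n$, contained in the $i$-th discarded cell, such that every $y\in D$ satisfies*
$$
\|y-\mu\|\lesssim g_i\qquad\text{and}\qquad\|y-T(y)\|\gtrsim\rho(h_i)/\ln n.
$$

*Proof.* We drop the index $i$ and write $K=K_{i-1}$. From $t\gtrsim1$ and $h\lesssim b^2$ we obtain $b^{d+1}\gtrsim1/n$. Together with (2), this gives
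$$
g\lesssim n^{-2/(d+1)}\ln n=o(n^{-1/d})\qquad\text{and}\qquad g\lesssim h\ln n.\tag{3}
$$
With $G'$ and $e$ as in Lemma 4, let
$$
E=\{z-\ell e:\ z\in G',\ 0\le\ell\le g\},\qquad F=\{z:\ -g\le u\cdot z-\tau\le h\}.
$$
As $g\le1/8$, the body $E$ lies in $K\cap F$. Its volume is $2^{1-d}ag=\varepsilon$. Lemma 3 provides a center $\mu=z-\ell e$ with $z\in G'$ and $0<\ell<g$, whose distance to all other centers in $F$ is $\gtrsim\rho(g+h)$.

Let $m=\min\{g,h\}$, so that $m\gtrsim g/\ln n$ by (3). Let $D$ be the open ball about $z+(m/4)e$ whose radius is a small constant multiple of $m$. By clause 3 of Lemma 4, $D$ lies in the interior of $K$, and it lies strictly beyond the hyperplane. Hence $D$ is contained in the discarded cell. Its points are within $O(g)$ of $\mu$.

For $y\in D$, the center $T(y)$ belongs to the discarded cell, hence to the cap, hence to $F$. It differs from $\mu$ because $u\cdot\mu<\tau$. So $\|T(y)-\mu\|\gtrsim\rho(g+h)\ge n^{-1/d}$, which dominates $\|y-\mu\|$ by (3). We conclude that $\|y-T(y)\|\gtrsim\rho(g+h)\gtrsim\rho(h)/\ln n$, using (3) once more. ∎

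The gaps depend on the tree, so we place probes at all scales, at the expense of one logarithmic factor.

**Theorem 1 (Polynomial Price).** *For fixed $p>1$ and $d\ge3$, and all large $k$,*
$$
\mathsf P_p(k,d)\ \gtrsim\ \frac{k^{\kappa}}{(\ln k)^{d+2p+1}},\qquad
\kappa=\min\Big\{\frac{p}{d+1},\ \frac{(p-1)(d-1)}{2d},\ p-1-\frac pd\Big\}.
$$

*Proof.* Take $n=\lfloor k/2^{d+1}\rfloor$ and the centers of Lemma 3. For each center $\mu$ and each power of two $r\in[1/n,1]$, place a probe with home $\mu$ and weight $\eta^dr^{-(d+p)}$ at every point of $\eta\mathbb Z^d$ within distance $r$ of $\mu$. Each pair $(\mu,r)$ contributes $O(1)$ to the denominator in Lemma 2, which is therefore $\lesssim n\ln n$.

Fix an anchored tree and an index $i\in I$, and take $\mu$ and $D$ from Lemma 6. We have $g_i\gtrsim\ln n/n$ because $a_i\lesssim1$, and $g_i=o(1)$ by (3). So there is an available scale $r\asymp g_i$ for which every lattice point of $D$ is a probe of the pair $(\mu,r)$. The radius of $D$ is much larger than $\eta$, so there are $\gtrsim(g_i/(\eta\ln n))^d$ such probes. Their contribution to the numerator is
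$$
\gtrsim\ \Big(\frac{g_i}{\eta\ln n}\Big)^d\cdot\frac{\eta^d}{g_i^{d+p}}\cdot\Big(\frac{\rho(h_i)}{\ln n}\Big)^p
\ \asymp\ \frac{t_i^p\,\psi(h_i)^p}{(\ln n)^{d+2p}},
\qquad\text{where }\psi(h)=\frac{\rho(h)}h.
$$

Flatness gives $t_i/n=b_i^{d-1}h_i\gtrsim h_i^{(d+1)/2}$. The function $\psi$ is decreasing, and changes by a constant factor when its argument does. Hence $t_i^p\psi(h_i)^p\gtrsim t_i\,\Phi(t_i)$, where
$$
\Phi(t)=t^{p-1}\,\psi\big((t/n)^{2/(d+1)}\big)^p.
$$
Now $\ln\Phi$ is piecewise affine in $\ln t$, with a single breakpoint at $t^*=n^{(d-1)/(2d)}$, and
$$
\Phi(1)=n^{p/(d+1)},\qquad\Phi(t^*)=n^{(p-1)(d-1)/(2d)},\qquad\Phi(n)=n^{p-1-p/d}.
$$
Since $1\lesssim t_i\lesssim n$, it follows that $\Phi(t_i)\gtrsim n^\kappa$.

The discarded cells are disjoint, so no probe is counted twice. Summing over $I$ and applying Lemma 5, the numerator is $\gtrsim n^{1+\kappa}/(\ln n)^{d+2p}$. Lemma 2 completes the proof. ∎

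The three terms in $\kappa$ correspond to three ways of building the tree: removing one center at a time, removing slices as thick as the spacing between centers, and cutting through the middle.

**Corollary 1 (Consequences).**

1. *$\mathsf P_2(k,d)=\tilde\Omega(k^{3/8})$ for every $d\ge4$.*
2. *$\mathsf P_2(k,3)=\tilde\Theta(k^{1/3})$.*
3. *For every $p>1$, there is a dimension $d$ with $\mathsf P_p(k,d)=k^{\Omega(1)}$.*

*Proof.* For $p=2$ and $d=4$ we have $\kappa=\min\{2/5,3/8,1/2\}=3/8$, and Lemma 1 covers larger $d$. For $p=2$ and $d=3$ we have $\kappa=1/3$, and the matching upper bound is that of Charikar and Hu quoted in Section 2.1. Finally, $\kappa>0$ whenever $d>p/(p-1)$. ∎

## 5. Dealing with $k$-Medians

For $k$-medians the dimension must grow, since even axis-parallel trees have price $O(d\log^2d)$ (Esfandiari et al., 2022). We first show that an inexpensive leaf contains an axis-parallel cube around its center. We then choose the centers so that many leaves contain no such cube.

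In this section $d$ is large, $\lambda=1/d$, and $B=(-1,1)^d$ is the open cube. We set $Q=[0,1]^d$ and $Q'=[-3\lambda,1+3\lambda]^d$, so that $\operatorname{vol}(Q')\le e^6$.

### 5.1 From Oblique Leaves to Cubes

Let $r_0=3\lambda$, $J=\lceil\log_2(2d)\rceil$ and $R=\{2^jr_0:0\le j\le J\}$. Each center $\mu$ receives the probes $\mu\pm re_i$ with weight $1/r$, for all $r\in R$ and all standard basis vectors $e_i$. In an anchored tree, a probe is *stray* if it lies outside the leaf of its home center. A center $\mu$ is *deep* if its leaf contains $\mu+r_0B$, and *shallow* otherwise.

**Lemma 7 (Cube Extraction).** *If the stray probes of $\mu$ have total weight less than $1/(4r_0)$, then $\mu$ is deep.*

*Proof.* No probe of radius $r_0$ is stray, since it alone would exceed the bound. Let $r_i$ be the largest $r\in R$ for which both $\mu\pm re_i$ lie in the leaf. Unless $r_i=2^Jr_0$, axis $i$ carries a stray probe of weight $1/(2r_i)$. Hence
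$$
\sum_{i=1}^d\frac1{r_i}\le\frac{2}{4r_0}+\frac d{2^Jr_0}\le\frac1{r_0}.
$$
Every $v\in r_0B$ thus satisfies $\sum_i|v_i|/r_i\le1$. So $\mu+v$ lies in the convex hull of the points $\mu\pm r_ie_i$, and therefore in the leaf. ∎

### 5.2 Shielding in High Dimension

A point $z$ is *$r$-clear* of a set $K$ if the cube $z+rB$ is either contained in $K$ or disjoint from it. To reduce clearance to finitely many sets, we use the following theorem of Naszódi, Nazarov and Ryabogin (2020):

> For every convex body $K\subset\mathbb R^d$ with centroid at the origin and every $\gamma\in(0,1/2)$, there is a polytope $P$ with at most $e^{O(d)}\gamma^{-(d-1)/2}$ vertices such that $(1-\gamma)K\subseteq P\subseteq K$.

**Lemma 8 (A Net for Convex Cells).** *There are a constant $C$ and a family $\mathcal P$ of polytopes with $\ln|\mathcal P|\le(C\sqrt d)^d$ such that every convex body $K\subseteq Q'$ has an approximant $P\in\mathcal P$ in the following sense. For all $r>0$, a point that is $(r+\lambda)$-clear of one of $K,P$ is $r$-clear of the other.*

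*Proof.* Apply the theorem about the centroid of $K$ with $\gamma=\lambda/4$. As $Q'$ has $\ell_\infty$ diameter at most $2$, the resulting polytope is within $\ell_\infty$ Hausdorff distance $\lambda/2$ of $K$. Round its vertices to $\lambda\mathbb Z^d\cap Q'$. This gives a polytope $P$ within distance $\lambda$ of $K$. It is specified by $e^{O(d)}d^{d/2}$ points, each taking one of $(d+7)^d$ values, which gives the bound on $|\mathcal P|$.

If $z+(r+\lambda)B\subseteq K$, then $z+rB+\lambda\overline B\subseteq P+\lambda\overline B$, and comparing support functions gives $z+rB\subseteq P$. If $z+rB$ meets $P$, then $z+(r+\lambda)B$ meets $K$. Both implications also hold with $K$ and $P$ exchanged. ∎

A tree has too many cells for a union bound over all of them. However, $6^d$ well-chosen cells already leave little room for deep centers.

**Lemma 9 (Shielding).** *There is a constant $C_1$ such that, for $k_d=\lceil(C_1\sqrt d)^d\rceil$, some set $U\subset Q$ of $k_d$ centers has the following property. In every anchored tree, at least $k_d/3$ centers are both shallow and at $\ell_1$ distance at least $\delta$ from all other centers, where $\delta\gtrsim\sqrt d$.*

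*Proof.* Write $k=k_d$, and draw the centers independently and uniformly from $Q$.

*Step 1: properties of the sample.* Let $\delta=d\,k^{-1/d}/(4e)\gtrsim\sqrt d$. A given center has another one within $\ell_1$ distance $\delta$ with probability at most
$$
k\,\frac{(2\delta)^d}{d!}\le k\Big(\frac{2e\delta}d\Big)^d=2^{-d}.
$$
By Markov's inequality, with probability $1-o(1)$ at most $k/3$ centers have such a neighbor.

For a tuple $\mathbf P$ of $6^d$ members of $\mathcal P$, let $Z(\mathbf P)$ be the set of points of $Q$ that are $2\lambda$-clear of every member. If $\operatorname{vol}Z(\mathbf P)\le1/50$, Hoeffding's inequality shows that $Z(\mathbf P)$ contains more than $k/4$ centers with probability at most $e^{-k/10}$. For $C_1$ large, there are at most $e^{k/20}$ tuples. We may thus fix $U$ so that the bound on neighbors holds and every $Z(\mathbf P)$ of volume at most $1/50$ contains at most $k/4$ centers.

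*Step 2: selecting cells.* Take an anchored tree, intersect all its cells with $Q'$, and let $V=5^{-d}/2$. Using additional hyperplanes, subdivide each leaf of volume greater than $V$ into leaves of volume at most $V$. At most $e^6/V\le6^d$ original leaves are subdivided.

Process the refined tree from the leaves upward. For a node $\nu$, let $A_\nu$ be its cell minus the cells of its marked proper descendants. Mark $\nu$ if $\operatorname{vol}(A_\nu)\ge V$ or if $\nu$ is the root.

For an internal node, $A_\nu$ is the union of the corresponding sets of its unmarked children. Hence $\operatorname{vol}(A_\nu)\le2V=5^{-d}$ for every node. The sets $A_\nu$ of the marked nodes partition $Q'$, and there are at most $e^6/V+1\le6^d$ of them. Let $\mathbf P$ list the approximants of the closures of the marked cells, with repetitions if necessary.

*Step 3: $Z(\mathbf P)$ is small.* By Lemma 8, a point $z\in Z(\mathbf P)$ is $\lambda$-clear of the closure of each marked cell. Since $B$ is open and the cells are convex, it is also $\lambda$-clear of the cells themselves. The cube $z+\lambda B$ therefore lies in a single part $A_\nu$.

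Let $Z_\nu=\{z\in Q:z+\lambda B\subseteq A_\nu\}$, which is a closed set. If it is nonempty, the Brunn–Minkowski inequality gives $\operatorname{vol}(Z_\nu)^{1/d}+2\lambda\le\operatorname{vol}(A_\nu)^{1/d}\le1/5$. Consequently,
$$
\operatorname{vol}(Z_\nu)\le(1-10\lambda)^d\operatorname{vol}(A_\nu)\le e^{-10}\operatorname{vol}(A_\nu).
$$
Summing over the marked nodes yields $\operatorname{vol}Z(\mathbf P)\le e^{-4}<1/50$.

*Step 4: counting deep centers.* A deep center whose leaf was not subdivided is $3\lambda$-clear of every cell and of its closure. By Lemma 8, it lies in $Z(\mathbf P)$. There are thus at most $k/4+6^d\le k/3$ deep centers. Removing these, together with the centers that have a close neighbor, leaves at least $k/3$ centers. ∎

Combining extraction with shielding gives the bound for $k$-medians.

**Theorem 2 (Unbounded Price).** *For all large $k$, there is a dimension $d\asymp\ln k/\ln\ln k$ such that*
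$$
\mathsf P_1(k,d)\ \gtrsim\ \frac{\sqrt{\ln k}}{(\ln\ln k)^{3/2}}.
$$

*Proof.* Let $d$ be the largest integer with $k_d\le k$, so that $d\asymp\ln k/\ln\ln k$. Use the centers of Lemma 9 and the probes of Section 5.1. Each probe contributes exactly $1$ to the denominator in Lemma 2, which equals $2d(J+1)k_d$.

Fix an anchored tree, and let $\mu$ be one of the centers provided by Lemma 9. By Lemma 7, its stray probes have total weight at least $1/(4r_0)=d/12$. Each of them lies within distance $2^Jr_0\le12$ of $\mu$ and is assigned to another center, which is at distance at least $\delta-12\ge\delta/2$ from it. Therefore
$$
\mathsf P_1(k,d)\ \ge\ \frac{(k_d/3)(d/12)(\delta/2)}{2d(J+1)k_d}\ =\ \frac{\delta}{144(J+1)}\ \gtrsim\ \frac{\sqrt d}{\ln d}.\qquad∎
$$

## 6. Conclusion

Linear tests do not remove the price of explainability. With one leaf per cluster, it stays polynomial for $k$-means and unbounded for $k$-medians, however many features each test reads. For $k$-means in three dimensions, linear tests improve the worst case by at most polylogarithmic factors. Three questions remain.

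**The exponent for $k$-means.** In unbounded dimension, the price lies between $\tilde\Omega(k^{3/8})$ and $\tilde O(k)$. The exponent of Theorem 1 is largest at $d=4$, so raising the dimension in our argument does not improve it.

**The rate for $k$-medians.** A roughly quadratic gap separates Theorem 2 from the upper bound $O(\log k)$. The square root comes from the $d^{d/2}$ vertices needed to approximate a convex cell, which force the centers to be dense.

**A few additional leaves.** The $k$-means price is polynomial with $k$ leaves and polylogarithmic with $1.01k$ leaves. We do not know how many additional leaves an oblique tree needs for the price to become polylogarithmic.
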